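\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage{algorithm,algpseudocode,enumitem}
\setlist{leftmargin=*,noitemsep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\ATE}{\mathrm{ATE}}
\newcommand{\Ven}{V_{\mathrm{en}}}
\newcommand{\Vex}{V_{\mathrm{ex}}}
\newcommand{\htheta}{\hat\theta}
\newcommand{\stheta}{\theta^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Feedback at most doubles the optimal mean-square tracking error\\ in stochastic optimization under distribution shift}
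\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimum of a stochastic optimization problem may follow a path that is fixed in advance, or it may react to past data and decisions. We determine the dimension-free minimax mean-square tracking error exactly in both cases, for smooth strongly convex risks and one noisy gradient per step. The result holds at every noise level, condition number and sampling period. It covers drift models given by bounds on linear combinations of increments (e.g.\ smoothness of any order, H\"older continuity, seasonality). The two minimax values solve a linear prediction problem. They differ by a factor of at most two, and this factor is sharp. Both are attained by a single predictor-corrector algorithm that knows nothing about the problem and uses no Hessians or time derivatives: it adjusts its weights until its gradients are \emph{uncorrelated with its own past}. For smooth drift and condition number $\kappa\ge8$, we also give an explicit formula for the optimal error that is accurate to a factor $1+2/\kappa$.
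\end{abstract}

\section{Introduction}

A learner that is deployed for a long time has to follow a moving optimum. \citet{maity2023} distinguish two sources of this motion. It is \emph{exogenous} when it has nothing to do with the learner, as in object tracking. It is \emph{endogenous} when the population reacts to what has happened so far, as in strategic classification and performative prediction \citep{hardt2016,perdomo2020}. They propose to exploit the regularity of the motion with predictor-corrector (PC) updates built from moving averages. This raises three questions. How small can the tracking error be made, given what is known about the motion? Which weights achieve this? And how much is lost when the motion is endogenous?

Earlier work gives rates for particular drift models, or designs algorithms for a known one. For bounded increments, \citet{cutler2023} bound the error of stochastic gradient descent under both kinds of drift, and \citet{madden2021} treat exact gradients. For paths with $p$ derivatives sampled at period $h$, \citet{kamijima2025} obtain the rate $h^{p/(2p+1)}$ when the minimizers of the sampled losses are unbiased and are computed accurately. They suggest learning the weights online and leave the analysis open. \citet{tyurin2026} report a finite-time bound for smooth deterministic drift and risks of changing shape. \citet{khodadadian2026} proves bounds for affine problems that match up to constants in a scalar model, and adapts to unknown drift using extra observations of the target. Dynamic regret under higher-order variation is known up to logarithmic factors \citep{baby2023,wang2026}. \citet{casti2024} and \citet{vanscoy2026} use control synthesis for a known linear model of the drift. \citet{lee2026} bound regret when both kinds of shift are present.

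In this paper we answer the three questions for a general family of drift models, with no loss in the constants. We show that the minimax error equals the value of a linear prediction problem, and that the two kinds of drift differ by one orthogonality condition in that problem. We show that one PC algorithm attains this value for all the drift models, noise levels and curvature bounds simultaneously. We deduce that an optimum that reacts to the past can at most double the mean-square error, and we show that the factor two is approached. Our error criterion is a long-run average, and our lower bounds are for large dimension (see Remark~\ref{re:scope}).

Several ideas come from elsewhere. Tuning a filter or a controller until its residuals are white goes back to \citet{mehra1970} and \citet{astrom1973}. We enforce whiteness by the potential argument of \citet{blackwell1956}, in the form used in defensive forecasting \citep{vovk2005,foster2021}; see also \citet{becker1985}. For identity Hessians and exogenous drift, our prediction problem is one of minimax robust prediction \citep{kassam1985}. Exact oracle lower bounds for static problems are due to \citet{drori2017}, and we hide the hard instance by a random rotation as in \citet{woodworth2016}. The factor two parallels the Pinsker--Ebert theorem that feedback at most doubles the capacity of a Gaussian channel, and we adapt the reflection in the proof of \citet{cover1989}. The step that connects these ideas is that white gradients certify optimality on \emph{nonlinear} problems: any run with white gradients can be turned into an instance on which no algorithm does better.

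Section~\ref{sec:framework} describes the problem and the algorithm. Section~\ref{sec:theory} states the main results, and Section~\ref{sec:applications} evaluates them for concrete drift models. Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Framework and Algorithm}
\label{sec:framework}

Round $k=1,2,\dots$ takes place at time $kh$. The learner deploys $\htheta_k\in\reals^d$, incurs a risk $\cR_k$ with minimizer $\stheta_k$, and observes
\[
g_k=\nabla\cR_k(\htheta_k)+\xi_k ,
\]
where $\xi_k$ is sampling noise. An \emph{algorithm} computes $\htheta_k$ as a measurable function of $g_1,\dots,g_{k-1}$ and an independent random seed. An \emph{environment} is a rule, possibly randomized, that produces $\cR_k$ and $\xi_k$ from the history. There is a filtration $(\cF_k)$ such that $\htheta_k$ and $\cR_k$ are $\cF_k$-measurable and $\xi_k$ is $\cF_{k+1}$-measurable. We call the drift \emph{exogenous} if the path $(\stheta_k)$ is a fixed sequence. In the \emph{endogenous} case there is no such restriction, so $\stheta_k$ may depend on all past samples and on $\htheta_1,\dots,\htheta_k$.

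\begin{definition}[Asymptotic tracking error (ATE)]
The ATE of an algorithm in an environment is given by
\[
\ATE^2=\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\Ex\|\htheta_k-\stheta_k\|^2 .
\]
\end{definition}

To motivate the algorithm, note that gradient descent, momentum and polynomial extrapolation are all recursions of the form
\begin{equation}
\label{eq:multistep}
\alpha_0\htheta_k+\sum_{j\ge1}\alpha_j\htheta_{k-j}+\sum_{j\ge1}\beta_jg_{k-j}=0 .
\end{equation}
The first sum predicts and the second corrects. Badly chosen weights leave a trace in the data: if the iterates lag behind the optimum, successive gradients are positively correlated, and if they overshoot, the correlation is negative. Algorithm~\ref{alg:white} uses the accumulated correlations themselves as the weights. It solves \eqref{eq:multistep} unless the solution leaves a slowly growing ball.

\begin{algorithm}[h]
\caption{Whitening predictor-corrector method}
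\label{alg:white}
\begin{algorithmic}[1]
\State Set all weights $\alpha_j,\beta_j$ to $0$, and set $\htheta_j=g_j=0$ for $j\le0$.
\For{$k\ge1$}
\State Let $q_k=\lceil k^{1/4}\rceil$, $r_k=k^{1/8}$ and $v_k=\sum_{j=1}^{q_k}(\alpha_j\htheta_{k-j}+\beta_jg_{k-j})$.
\State Deploy $\htheta_k=\begin{cases}0&\text{if }v_k=0,\\ -v_k/\alpha_0&\text{if }0<\|v_k\|\le r_k|\alpha_0|,\\ -r_kv_k/\|v_k\|&\text{otherwise,}\end{cases}$ \quad and observe $g_k$.
\State Add $\ip{g_k}{\htheta_{k-j}}$ to $\alpha_j$ for $0\le j\le q_k$, and add $\ip{g_k}{g_{k-j}}$ to $\beta_j$ for $1\le j\le q_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical properties of the whitening PC algorithm}
\label{sec:theory}

We first state the assumptions. None of the constants in them is known to Algorithm~\ref{alg:white}.

\begin{assumption}
\label{as:risk}
Each $\cR_k$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$. The noise satisfies $\Ex[\xi_k\mid\cF_k]=0$ and $\Ex[\|\xi_k\|^2\mid\cF_k]\le\sigma^2$.
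\end{assumption}

A real polynomial $D(z)=\sum_jd_jz^j$ acts on sequences by $(D\theta)_k=\sum_jd_j\theta_{k-j}$. We write $\|D\|_1=\sum_j|d_j|$. A \emph{drift model} is a nonempty, finite or countable family of nonzero polynomials $D_i$ with $D_i(1)=0$, together with bounds $A_i>0$. If the family is infinite, we require $A_i/\|D_i\|_1\to\infty$.

\begin{assumption}
\label{as:drift}
Almost surely, $\|(D_i\stheta)_k\|\le A_i$ for all $i$ and all $k>\deg D_i$. Also $\sup_k\|\stheta_k\|\le B$ for some finite constant $B$, which may depend on the environment.
\end{assumption}

A path whose $p$th derivative is bounded by $A_0$ satisfies the constraint with $D=(1-z)^p$ and $A=A_0h^p$. H\"older continuity of order $\gamma$ corresponds to $D_j=1-z^j$ and $A_j=A_0(jh)^\gamma$ for all $j\ge1$. A single polynomial $1-z^j$ describes an approximately seasonal path. These constraints can be combined.

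Write $\kappa=L/\mu$, $m=(L+\mu)/2$ and $\rho=(L-\mu)/(L+\mu)$. A gradient step of size $1/m$ is a $\rho$-contraction, so
\begin{equation}
\label{eq:obs}
\htheta_k-g_k/m=\stheta_k+u_k+\zeta_k,\qquad \|u_k\|\le\rho\|\htheta_k-\stheta_k\|,\qquad \zeta_k=-\xi_k/m ,
\end{equation}
where $u_k$ is $\cF_k$-measurable. Thus the learner sees the optimum through noise and through a distortion whose size depends on its own error. The next definition retains only the correlations in \eqref{eq:obs}.

\begin{definition}[Stationary models]
\label{def:model}
A \emph{model} consists of a real Hilbert space, an orthogonal operator $U$ on it, and three vectors $\theta,u,\zeta$. For any vector $v$ we write $v_k=U^kv$, $k\in\mathbb Z$. The \emph{prediction error} of the model is
\[
P=\operatorname{dist}^2\big(\theta_0,\ \overline{\operatorname{span}}\{y_j:j<0\}\big),\qquad y=\theta+u+\zeta .
\]
Consider the following conditions.
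\begin{enumerate}[label=(M\arabic*)]
\item $\|(D_i\theta)_0\|\le A_i$ for all $i$, and $\|\zeta\|\le\sigma/m$.
\item $\zeta_0$ is orthogonal to $\theta_j$ and $u_j$ for $j\le0$, and to $\zeta_j$ for $j<0$.
\item $\|u\|^2\le\rho^2P$.
\item $\zeta_0$ is orthogonal to $\theta_j$ for all $j$.
\end{enumerate}
Let $\Ven\in[0,\infty]$ be the supremum of $P$ under (M1)--(M3), and let $\Vex$ be its supremum under (M1)--(M4).
\end{definition}

\begin{theorem}[Exact minimax tracking error]
\label{thm:main}
Fix $\mu,L,\sigma$ and a drift model. Let $\mathcal E_d$ be either the set of all environments in $\reals^d$ that satisfy Assumptions~\ref{as:risk} and~\ref{as:drift}, or its subset with exogenous drift. Let $V$ be $\Ven$ or $\Vex$ accordingly.
\begin{enumerate}[label=(\alph*)]
\item For every $d$, Algorithm~\ref{alg:white} has $\ATE^2\le V$ in every environment in $\mathcal E_d$.
\item For every $v<V$ and all sufficiently large $d$, every algorithm has $\ATE^2\ge v$ in some environment in $\mathcal E_d$.
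\end{enumerate}
Consequently $\lim_{d\to\infty}\inf_{\mathrm{algorithms}}\sup_{\mathcal E_d}\ATE^2=V$.
\end{theorem}

Part (b) applies to randomized, nonlinear algorithms that are told $\mu,L,\sigma$, the drift model and whether the drift is exogenous. By part (a), none of this information improves the dimension-free minimax error. The only property of Algorithm~\ref{alg:white} that we use, apart from the bound $\|\htheta_k\|\le r_k$, is the following.

\begin{lemma}[White gradients]
\label{lem:white}
Under Assumptions~\ref{as:risk} and~\ref{as:drift}, for every fixed $j\ge0$ Algorithm~\ref{alg:white} satisfies
\[
\frac1N\sum_{k=1}^N\Ex\ip{g_k}{\htheta_{k-j}}\to0,\qquad \frac1N\sum_{k=1}^N\Ex\ip{g_k}{g_{k-j-1}}\to0 .
\]
\end{lemma}

We next compare the two kinds of drift. An endogenous optimum can move away from wherever past noise has pushed the learner, so bias and noise are no longer orthogonal. The damage is limited by a universal constant.

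\begin{theorem}[Feedback at most doubles the mean-square error]
\label{thm:double}
For all $\mu,L,\sigma$ and every drift model,
\[
\Vex\le\Ven\le2\Vex .
\]
The constant $2$ cannot be lowered, even when $L=\mu$.
\end{theorem}

When the problem class is known, the weights need not be learned. A fixed moving average of gradient steps comes arbitrarily close to the minimax value.

\begin{theorem}[Moving averages suffice]
\label{thm:ma}
In either case of Theorem~\ref{thm:main}, let $\eps>\sqrt V$ and $B<\infty$. There are finitely many weights $w_j$, independent of $d$, such that the method
\[
\htheta_k=\sum_{j\ge1}w_j\big(\htheta_{k-j}-g_{k-j}/m\big)
\]
has $\ATE\le\eps$ in every environment in $\mathcal E_d$ whose path is bounded by $B$.
\end{theorem}

\begin{remark}[Scope]
\label{re:scope}
Our upper bounds concern the time average of the error, and we make no claim about the transient of Algorithm~\ref{alg:white}. The proof of the lower bound controls first moments, so it also applies to the criterion $\limsup_k\Ex\|\htheta_k-\stheta_k\|$ used by \citet{maity2023}. Exogeneity refers to the path only: when $L>\mu$, the shape of $\cR_k$ around $\stheta_k$ may depend on past noise in both cases. When $L=\mu$, the path determines the risks up to additive constants. For smooth drift and small $h$, Corollary~\ref{cor:smooth} gives the factor two also against risks that are entirely fixed in advance.
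\end{remark}

\section{Applications}
\label{sec:applications}

We now evaluate the minimax error in two settings. The first contains the smooth paths for which PC methods were designed. The second shows that Theorem~\ref{thm:double} is sharp.

\subsection{Smooth and seasonal drift}

Consider a single constraint $\|(D\stheta)_k\|\le A$, where $D(0)=1$, $D(1)=0$, and all zeros of $D$ lie on the unit circle. This includes $(1-z)^p$, $1-z^j$ and their products. For $t,\eps>0$ define
\[
Q(t)=\exp\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac1{t|D(e^{i\omega})|^2}\Big)d\omega\Big\},\qquad
\Omega(\eps)=\inf_{t>0}\Big(1-\frac1{Q(t)}\Big)\Big(1+\frac{tA^2}{\eps^2}\Big).
\]
With $\ell(a)=(L+\mu)a-\mu L$, define also
\[
K(\eps)=\max_{\mu\le a\le L}\frac{\ell(a)+\sigma^2/\eps^2}{a^2}=
\begin{cases}1+\sigma^2/(\mu\eps)^2&\text{if }2\sigma^2\ge\mu(L-\mu)\eps^2,\\[2pt] m^2/(\mu L-\sigma^2/\eps^2)&\text{otherwise.}\end{cases}
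\]
The function $K$ depends only on the oracle: at error level $\eps$, one gradient reveals at least a fraction $1/K(\eps)$ of the squared error. The function $\Omega$ depends only on the drift: it bounds the fraction that the drift can restore in one round. Both are nonincreasing, and the minimax error is found by balancing them.

\begin{theorem}[Explicit formula]
\label{thm:formula}
Let $\bar\eps=\sup\{\eps>0:K(\eps)\Omega(\eps)\ge1\}$. Then $\sqrt{\Ven}\le\bar\eps$. If $\kappa\ge8$, then also $\sqrt{\Ven}\ge\bar\eps/(1+2/\kappa)$.
\end{theorem}

\begin{corollary}[Gradual shift]
\label{cor:smooth}
Let $D=(1-z)^p$ and $A=A_0h^p$, and fix $p,A_0,\mu,L$ and $\sigma>0$. As $h\to0$,
\[
\bar\eps\sim C_p\,A_0^{\frac1{2p+1}}\Big(\frac{\sigma^2h}{\mu^2}\Big)^{\frac p{2p+1}},\qquad
C_p^{2p+1}=\Big(\frac{2p}{\sin(\pi/2p)}\Big)^p(2p-1)^{\frac12-p}.
\]
Moreover $\Ven<2V_0$ for all small $h$, where $V_0$ is the dimension-free minimax value of $\ATE^2$ for risks $\frac\mu2\|\cdot-\stheta_k\|^2$ that are fixed in advance.
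\end{corollary}

The exponent is the familiar one from nonparametric regression. For twice differentiable paths, the constant is $C_2=2\cdot3^{-3/10}\approx1.44$.

\begin{remark}
For $p=2$, \citet{maity2023} state bounds of order $h$ and $h^{6/5}$, which are smaller than $h^{2/5}$. In the last display of the proof of their main theorem, the noise terms carry a geometric sum whose size is the inverse of the learning rate. This factor is missing from their statement. Once it is restored, there is no conflict with our results.
\end{remark}

\subsection{Least squares recovery with rough drift}

Take $L=\mu$, as in least squares with an orthonormal design, and write $s=\sigma/\mu$.

\begin{proposition}
\label{prop:sharp}
For the drift model $\|\stheta_k-\stheta_{k-j}\|\le A\sqrt j$, $j\ge1$, with $0<A<s$,
\[
\Ven\ge2As+A^2,\qquad \Vex\le\frac{2As}{2-A/s},\qquad\text{and hence}\qquad \frac{\Ven}{\Vex}\ge2-\frac{A^2}{2s^2}.
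\]
\end{proposition}

For a path that is H\"older of order $1/2$ we have $A=A_0\sqrt h$. The ratio therefore tends to two as the sampling period tends to zero.

\section{Conclusion}
\label{sec:conclusion}

In high dimension, tracking with stochastic gradients has the same minimax value as a linear prediction problem. This gives a criterion for optimality that does not mention the drift: the gradients should be uncorrelated with the past. It also shows that an optimum that reacts to the learner costs at most a factor two in mean square. Our arguments do not give the exact value in a fixed small dimension, or for $L>\mu$ when the shapes of the risks are also fixed in advance.

\begin{thebibliography}{99}\small
\bibitem[\AA str\"om and Wittenmark(1973)]{astrom1973} K.~J. \AA str\"om and B.~Wittenmark. On self tuning regulators. \emph{Automatica}, 9, 1973.
\bibitem[Baby and Wang(2023)]{baby2023} D.~Baby and Y.-X. Wang. Second order path variationals in non-stationary online learning. In \emph{AISTATS}, 2023.
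\bibitem[Becker et~al.(1985)]{becker1985} A.~Becker, P.~R. Kumar, and C.-Z. Wei. Adaptive control with the stochastic approximation algorithm: geometry and convergence. \emph{IEEE Trans. Automatic Control}, 30, 1985.
\bibitem[Blackwell(1956)]{blackwell1956} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6, 1956.
\bibitem[Casti and Zampieri(2024)]{casti2024} U.~Casti and S.~Zampieri. Stochastic models for online optimization. arXiv:2411.19056, 2024.
\bibitem[Cover and Pombra(1989)]{cover1989} T.~M. Cover and S.~Pombra. Gaussian feedback capacity. \emph{IEEE Trans. Information Theory}, 35, 1989.
\bibitem[Cutler et~al.(2023)]{cutler2023} J.~Cutler, D.~Drusvyatskiy, and Z.~Harchaoui. Stochastic optimization under distributional drift. \emph{JMLR}, 24, 2023.
\bibitem[Drori(2017)]{drori2017} Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{J. Complexity}, 39, 2017.
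\bibitem[Fan(1953)]{fan1953} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.
\bibitem[Foster and Hart(2021)]{foster2021} D.~P. Foster and S.~Hart. Forecast hedging and calibration. \emph{J. Political Economy}, 129, 2021.
\bibitem[Hardt et~al.(2016)]{hardt2016} M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters. Strategic classification. In \emph{ITCS}, 2016.
\bibitem[Kamijima et~al.(2025)]{kamijima2025} T.~Kamijima, N.~Marumo, and A.~Takeda. A regression-based prediction-correction method for stochastic time-varying optimization problems. arXiv:2512.15205, 2025.
\bibitem[Kassam and Poor(1985)]{kassam1985} S.~A. Kassam and H.~V. Poor. Robust techniques for signal processing: a survey. \emph{Proc. IEEE}, 73, 1985.
\bibitem[Khodadadian(2026)]{khodadadian2026} S.~Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699, 2026.
\bibitem[Lee and Zrnic(2026)]{lee2026} J.~Lee and T.~Zrnic. Partially performative prediction. arXiv:2606.07890, 2026.
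\bibitem[Madden et~al.(2021)]{madden2021} L.~Madden, S.~Becker, and E.~Dall'Anese. Bounds for the tracking error of first-order online optimization methods. \emph{J. Optim. Theory Appl.}, 189, 2021.
\bibitem[Maity et~al.(2023)]{maity2023} S.~Maity, D.~Mukherjee, M.~Banerjee, and Y.~Sun. Predictor-corrector algorithms for stochastic optimization under gradual distribution shift. In \emph{ICLR}, 2023. arXiv:2205.13575.
\bibitem[Perdomo et~al.(2020)]{perdomo2020} J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{ICML}, 2020.
\bibitem[Tyurin et~al.(2026)]{tyurin2026} A.~Tyurin, Q.~Pham, V.~Khrulkov, and I.~Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.
\bibitem[Van~Scoy and Bianchin(2026)]{vanscoy2026} B.~Van~Scoy and G.~Bianchin. Convex synthesis of first-order methods for time-varying smooth strongly convex optimization. arXiv:2604.09926, 2026.
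\bibitem[Vovk et~al.(2005)]{vovk2005} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.
\bibitem[Wang et~al.(2026)]{wang2026} Y.-H. Wang, P.~Zhao, and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
\bibitem[Woodworth and Srebro(2016)]{woodworth2016} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\end{thebibliography}

\appendix
\section{Supplementary results and proofs}
\label{sec:proofs}

We write $\int f$ for the mean of $f$ over the unit circle. We use the Kolmogorov--Szeg\H{o} formula: if a stationary sequence has spectral density $f$, normalized so that $\|y_0\|^2=\int f$, then the squared distance from $y_0$ to the closed span of its past is $\exp\int\log f$. We also use the fact that multiplying $\theta,u,\zeta$ by a common factor in $(0,1]$ preserves each of (M1)--(M4).

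\subsection{The upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:white}]
Since $\|\nabla\cR_k(0)\|\le LB$, strong convexity gives
\begin{equation}
\label{eq:outward}
\ip{\nabla\cR_k(x)}{x}\ge\mu\|x\|^2-LB\|x\|\qquad\text{for all }x .
\end{equation}
Let $c_k$ be the vector of all weights before round $k$, and let $\Delta_k=c_{k+1}-c_k$. By the definition of $v_k$,
\[
\ip{c_k}{\Delta_k}=\ip{g_k}{\alpha_0\htheta_k+v_k}.
\]
In the first two cases of the update, $\alpha_0\htheta_k+v_k=0$. In the third, $\|\htheta_k\|=r_k$ and $\alpha_0\htheta_k+v_k=-(\|v_k\|/r_k-\alpha_0)\htheta_k$, where the bracket is positive. So \eqref{eq:outward} gives $\Ex[\ip{c_k}{\Delta_k}\mid\cF_k]\le0$ as soon as $r_k\ge\kappa B$.

Next, $\|\htheta_k\|\le r_k$ and $\Ex[\|g_k\|^2\mid\cF_k]\le L^2(r_k+B)^2+\sigma^2$. Conditioning on $\cF_k$ yields $\Ex\|\Delta_k\|^2=O(q_kr_k^4)=O(k^{3/4})$. In particular every $c_k$ is square integrable. Expanding $\|c_k+\Delta_k\|^2$ and summing over $k$ gives $\Ex\|c_{N+1}\|^2=O(N^{7/4})$. Each sum in the lemma differs from the expectation of one coordinate of $c_{N+1}$ by a fixed number of initial terms. Both averages are therefore $O(N^{-1/8})$.
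\end{proof}

\begin{lemma}[Limit model]
\label{lem:limit}
Suppose that Assumptions~\ref{as:risk} and~\ref{as:drift} hold, and that an algorithm satisfies $\Ex\|\htheta_k\|^2=o(k)$ and $\sum_{k\le N}\Ex\|\htheta_k\|^2=O(N)$. Then there are a model $(\theta,u,\zeta)$ and a vector $x$ whose correlations are the limits, along one subsequence, of the time-averaged correlations of $\stheta,u,\zeta$ and $\htheta$. They satisfy (M1), (M2) and
\[
\|\theta-x\|=\ATE,\qquad\|u\|\le\rho\,\ATE,\qquad\|\theta\|\le B,\qquad\zeta_0\perp x_j\ \ (j\le0).
\]
If the drift is exogenous, (M4) holds as well.
\end{lemma}

\begin{proof}
Extend the four sequences by zero to $k\le0$. By \eqref{eq:obs}, all four obey the two moment bounds. For any two of them, $a$ and $b$, and any $i,j\in\mathbb Z$, the average $N^{-1}\sum_{k=1}^N\Ex\ip{a_{k+i}}{b_{k+j}}$ is bounded in $N$. It changes by $o(1)$ when $i$ and $j$ are both increased by one. Take a subsequence that attains the limit superior in the ATE, and a further subsequence along which all these averages converge. The limit is a positive semidefinite kernel that is invariant under the shift. It is therefore the Gram matrix of vectors that span a real Hilbert space, on which the shift acts as an orthogonal operator. The inequalities pass to the limit. The orthogonality relations hold because $\xi_k$ is uncorrelated with all square integrable $\cF_k$-measurable vectors, which include the deterministic ones.
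\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Lemma~\ref{lem:white} with $j=0$ and \eqref{eq:outward} give $\sum_{k\le N}\Ex\|\htheta_k\|^2=O(N)$. Also $\|\htheta_k\|^2\le k^{1/4}$, so Lemma~\ref{lem:limit} applies. In the limit model put
\[
e=\theta-x,\qquad \iota=y-x=e+u+\zeta,\qquad M_k=\overline{\operatorname{span}}\{x_j\ (j\le k),\ \iota_j\ (j<k)\}.
\]
By \eqref{eq:obs}, $\iota$ represents $-g/m$. Lemma~\ref{lem:white} therefore says that $\iota_0\perp M_0$. We also have $\zeta_0\perp M_0$. Let $w$ be the projection of $e$ on $M_0$. Since $u=\iota-e-\zeta$, the projection of $u$ on $M_0$ is $-w$.

Enlarge the space by a vector $c$ that is orthogonal to it, is fixed by $U$, and has norm $\|w\|$. Consider the model
\[
\theta'=\theta+c,\qquad u'=u+w-c,\qquad\zeta'=\zeta .
\]
It satisfies (M1) because $D_i(1)=0$. It satisfies (M2) because $w_j\in M_j\subset M_0$ for $j\le0$. It inherits (M4) if the drift is exogenous. Its observations are $y'=x+\iota+w$, so $y'_j\in M_0$ for $j<0$. Hence
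\[
P'\ge\operatorname{dist}^2(\theta+c,M_0)=\|e-w\|^2+\|c\|^2=\|e\|^2 .
\]
Finally $\|u'\|^2=\|u+w\|^2+\|w\|^2=\|u\|^2\le\rho^2\|e\|^2\le\rho^2P'$, which is (M3). Thus $\ATE^2=\|e\|^2\le P'\le V$.
\end{proof}

\subsection{The lower bound}
\label{sec:lower}

We first put a model satisfying (M1)--(M3) in a normal form. Let $\Pi_k$ be the projection on $M_k=\overline{\operatorname{span}}\{y_j:j<k\}$, and define
\[
x_k=\Pi_k\theta_k,\qquad e_k=\theta_k-x_k,\qquad\bar u_k=u_k-\Pi_ku_k,\qquad\iota_k=e_k+\bar u_k+\zeta_k .
\]
By (M2) we have $\zeta_k\perp M_k$, so $\iota_k=y_k-\Pi_ky_k$. Therefore:
\begin{enumerate}[label=(N\arabic*)]
\item $x_k\in M_k$, $\iota_k\in M_{k+1}$, and $e_k,\bar u_k,\zeta_k\perp M_k$.
\item $\zeta_k$ is orthogonal to $\theta_j,x_j,\bar u_j$ for $j\le k$, and to $\zeta_j$ for $j<k$.
\item $\|e\|^2=P$ and $\|\bar u\|\le\rho\|e\|$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
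We may assume $v\ge0$. Take a model of the relevant kind with $P>v$, in normal form.

\paragraph{Step 1: strict inequalities.}
Enlarge the space by an orthonormal sequence $(n_k)$ orthogonal to it. Add $\eta n_k$ to $\theta_k$, and hence to $e_k$ and $\iota_k$, and adjoin $\{n_j:j<k\}$ to $M_k$. Then divide all vectors by $1+2\eta/c_0$, where $c_0=\inf_iA_i/\|D_i\|_1>0$. This preserves (N1), (N2), the bound on $\|\zeta\|$, and (M4) if it held. Write $\eps=\|e\|$. For small $\eta>0$ we have $\eps^2>v$ and $\|(D_i\theta)_0\|<A_i$ for all $i$. If $\rho>0$, we also have
\[
\Delta:=\rho^2\eps^2-\|\bar u\|^2>0 .
\]

\paragraph{Step 2: the path.}
Divide time into epochs of $N=T^2$ rounds, and index the rounds of an epoch by $k=1,\dots,N$. Put $\lambda_k=\min\{k,N+1-k,T\}/T$. Let $S$ be the span of $\theta_k,x_k,\bar u_k,\zeta_k$ for $1\le k\le N$, and let $d>4N$. Independently for each epoch, draw a uniformly random linear isometry $W:S\to\reals^d$. For any of our sequences $a$, write $\tilde a_k=\lambda_kWa_k$. Rotation invariance gives the following property.
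\begin{quote}
$(*)$ If $S'\subset S$ is a subspace and $a\in S$ is orthogonal to $S'$, then given $W|_{S'}$ the vector $Wa$ is uniform on the sphere of radius $\|a\|$ in $(WS')^\perp$.
\end{quote}

Set $\stheta_k=\tilde\theta_k$. This path is bounded by $\|\theta\|$, so it satisfies every constraint with $A_i\ge\|D_i\|_1\|\theta\|$. Finitely many constraints remain; let $q$ bound their degrees. On a window of $q+1$ rounds inside one epoch, $\lambda$ varies by at most $q/T$. On a window that meets two epochs, $\lambda\le q/T$. In both cases
\[
\|(D_i\stheta)_k\|\le\|(D_i\theta)_0\|+q\|D_i\|_1\|\theta\|/T .
\]
So Assumption~\ref{as:drift} holds for all large $T$.

\paragraph{Step 3: the risks and the noise.}
Suppose $\rho>0$, and put $b=\rho e+\bar u$. Then $0<\|b\|\le2\eps$. Define
\[
\cR_k(x)=\frac\mu2\|x-\tilde\theta_k\|^2+H_k\big(\ip{\tilde b_k}{\tilde\theta_k-x}\big),\qquad
H_k(t)=m\int_0^t\min\Big\{1,\frac{2\rho\max(t',0)}{\|\tilde b_k\|^2}\Big\}dt' .
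\]
The second term is convex, nonnegative and zero at $\tilde\theta_k$. Its gradient is Lipschitz with constant $2m\rho=L-\mu$. Thus $\cR_k$ has the required curvature and is minimized at $\stheta_k$. If $\rho=0$, then $\bar u=b=0$ and we omit the second term.

Set $\xi_k=-m\tilde\zeta_k$, so that $\|\xi_k\|\le\sigma$. Let $\cF_k$ be generated by the seed, the earlier epochs, and the images under $W$ of $\theta_j,x_j,\bar u_j$ $(1\le j\le k)$ and $\zeta_j$ $(1\le j<k)$. By (N2) and $(*)$, $\Ex[\xi_k\mid\cF_k]=0$. So Assumption~\ref{as:risk} holds. Under (M4) it continues to hold when the entire path is added to every $\cF_k$. In that case, conditioning on the path gives an environment with exogenous drift.

Write the deployed point as $\htheta_k=\tilde x_k+\delta_k$, so that $\stheta_k-\htheta_k=\tilde e_k-\delta_k$. We have $2\rho\ip be-\|b\|^2=\Delta$. Hence $H_k'$ equals $m$ at the deployed point whenever
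\begin{equation}
\label{eq:flat}
2\rho\ip{\tilde b_k}{\delta_k}\le\lambda_k^2\Delta .
\end{equation}
Since $\mu+m\rho=m$, we then have
\begin{equation}
\label{eq:ideal}
g_k=\mu(\delta_k-\tilde e_k)-m\tilde b_k-m\tilde\zeta_k=\mu\delta_k-m\tilde\iota_k .
\end{equation}
If $\rho=0$, then \eqref{eq:ideal} always holds.

\paragraph{Step 4: the error in one epoch.}
Fix an algorithm, and condition on its seed and on the earlier epochs. Consider an auxiliary run of this epoch in which the algorithm always receives $\mu\delta_k-m\tilde\iota_k$. By induction, $\delta_k$ in this run is a function of $W|_{S_k}$, where
\[
S_k=\operatorname{span}\{x_j\ (1\le j\le k),\ \iota_j\ (1\le j<k)\}.
\]
By (N1), $S_k\subset M_k$ and $e_k,b_k\perp S_k$. Also $\dim S_k\le2N$. Fix $\tau\in(0,1)$. By $(*)$, Chebyshev's inequality and a union bound, the event
\begin{equation}
\label{eq:good}
|\ip{\tilde e_k}{\delta_k}|\le\tau\|\tilde e_k\|\|\delta_k\|\quad\text{and}\quad|\ip{\tilde b_k}{\delta_k}|\le\tau\|\tilde b_k\|\|\delta_k\|\qquad\text{for all }k\le N
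\end{equation}
has probability at least $1-\pi_d$, where $\pi_d=2N/(\tau^2(d-2N))$. If $\rho>0$, take $\tau$ so small that $4\tau(N+1)\eps^2\le\Delta/T$. Since $\lambda_k\ge1/T$, the event \eqref{eq:good} and the bound $\|\delta_k\|\le(N+1)\eps$ then imply \eqref{eq:flat}.

On the event \eqref{eq:good} there are two cases. Suppose first that $\|\delta_k\|>(N+1)\eps$ for some $k$. The actual and auxiliary runs deploy the same points up to and including the first such $k$, and the error in that round exceeds $N\eps$. Otherwise the two runs agree throughout. Then \eqref{eq:good} gives $\|\tilde e_k-\delta_k\|^2\ge(1-\tau^2)\lambda_k^2\eps^2$ for all $k$, and $\lambda_k=1$ in at least $N-2T$ rounds. In both cases the actual run satisfies
\begin{equation}
\label{eq:epoch}
\frac1N\sum_{k=1}^N\|\htheta_k-\stheta_k\|\ge\eps_1:=(1-2/T)\sqrt{1-\tau^2}\,\eps .
\end{equation}

\paragraph{Step 5: conclusion.}
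Each epoch satisfies \eqref{eq:epoch} with probability at least $1-\pi_d$. By Jensen's inequality, $\ATE\ge(1-\pi_d)\eps_1$. In the exogenous case, let $Z_n$ be the expected fraction of the first $n$ epochs that satisfy \eqref{eq:epoch}, given the path. Since $0\le Z_n\le1$, Fatou's lemma gives $\Ex\limsup_nZ_n\ge1-\pi_d$. So the same bound on the ATE holds for some fixed path. Choosing $T$ large, then $\tau$ small, and then $d$ large makes $(1-\pi_d)^2\eps_1^2\ge v$. These choices do not depend on the algorithm.
\end{proof}

\subsection{The factor two}

\begin{proof}[Proof of Theorem~\ref{thm:double}]
The first inequality is immediate. For the second, take a model satisfying (M1)--(M3). In the direct sum of two copies of its space, with the operator $U\oplus U$, put
\[
\theta'=\frac{(\theta,\theta)}{\sqrt2},\qquad u'=\frac{(u,0)}{\sqrt2},\qquad\zeta'=\frac{(\zeta,-\zeta)}{\sqrt2}.
\]
Conditions (M1) and (M2) are inherited. Condition (M4) holds because the contributions of the two copies cancel. For any finitely many weights $w_j$, the first component of $\theta'_0-\sum_{j\ge1}w_jy'_{-j}$ has squared norm at least $P/2$. Hence $P'\ge P/2$. Moreover $\|u'\|^2=\|u\|^2/2\le\rho^2P'$, which is (M3). So $\Vex\ge P/2$. Sharpness follows from Proposition~\ref{prop:sharp} as $A/s\to0$.
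\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $m=\mu$ and $\rho=0$, so (M3) means $u=0$. Let $(\zeta_k)$ be orthogonal vectors of norm $s$. For $0<r<1$ put
\[
\theta_k=-c\sum_{j\ge1}r^{j-1}\zeta_{k-j},\qquad c=\frac As\sqrt{\frac{1+r}2}.
\]
Then $\|\theta_0-\theta_{-j}\|^2=2c^2s^2(1-r^j)/(1-r^2)\le A^2j$, so (M1) and (M2) hold. The spectral density of $y$ is $s^2|1-(r+c)z|^2/|1-rz|^2$. By (M2), the squared distance from $y_0$ to its past is $P+s^2$. For $r$ near $1$ we have $r+c>1$, and the Kolmogorov--Szeg\H{o} formula gives $P+s^2=s^2(r+c)^2$. Letting $r\to1$ proves the bound on $\Ven$.

Now take any model satisfying (M1)--(M4). Let $b=1-A/s$ and $w_j=(1-b)b^{j-1}$ for $j\ge1$. On the unit circle,
\[
\Big|1-\sum_jw_jz^j\Big|^2=\frac{|1-z|^2}{|1-bz|^2}=\frac1{1+b}\sum_jw_j|1-z^j|^2 .
\]
Integrating against the spectral measure of $\theta$ and using (M4), we get
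\[
P\le\Big\|\theta_0-\sum_jw_jy_{-j}\Big\|^2\le\frac{A^2\sum_jjw_j}{1+b}+s^2\sum_jw_j^2=\frac{A^2}{1-b^2}+\frac{s^2(1-b)}{1+b}=\frac{2As}{2-A/s}.\qedhere
\]
\end{proof}

\subsection{Fixed weights}

\begin{proof}[Proof of Theorem~\ref{thm:ma}]
Let $\mathcal C$ be the set of correlation functions of models that satisfy (M1), (M2), $\|\theta\|\le B$, $\|u\|\le\rho\eps$, and in the exogenous case (M4). Apart from positive semidefiniteness, these are closed linear conditions on the correlations. So $\mathcal C$ is convex, and it is compact under pointwise convergence. Every member has $P<\eps^2$, since otherwise it would satisfy (M3) and have $P>V$.

For finitely supported $w$ and $C\in\mathcal C$, let $F(w,C)=\|\theta_0-\sum_{j\ge1}w_jy_{-j}\|^2$. This is convex in $w$, and continuous and affine in $C$. The function $P=\inf_wF$ is upper semicontinuous, so its maximum over $\mathcal C$ is attained and is less than $\eps^2$. For such $F$ and compact convex $\mathcal C$, the minimax theorem \citep{fan1953} states that $\inf_w\max_CF=\max_C\inf_wF$. Fix $w$ with $\max_CF(w,C)<\eps^2$, and write $w(z)=\sum_jw_jz^j$.

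Take $\theta=\zeta=0$, $\|u\|=\rho\eps$, and let $U$ be a rotation of the plane. This shows that $\rho|w(z)|<1$ on the unit circle. By continuity the same holds on a circle of some radius $r>1$. Run the method with zero initial values. By \eqref{eq:obs}, its error $e_k=\stheta_k-\htheta_k$ equals $-\sum_jw_ju_{k-j}$ plus a term that is bounded in mean square, and $\|u_k\|\le\rho\|e_k\|$. Put $a_N^2=\sum_{k\le N}r^{2k}\Ex\|e_k\|^2$. Parseval's identity gives
\[
a_N\le O(r^N)+\rho\max_{|z|=r}|w(z)|\,a_N .
\]
Hence $a_N=O(r^N)$, so $\sup_N\Ex\|e_N\|^2<\infty$ and Lemma~\ref{lem:limit} applies. The limit model has $x_0=\sum_jw_jy_{-j}$, so it has $F=\ATE^2$. If $\ATE\ge\eps$, multiplying this model by $\eps/\ATE$ gives a member of $\mathcal C$ with $F=\eps^2$. This is a contradiction.
\end{proof}

\subsection{The explicit formula}

Let $p=\deg D$. Fix $t>0$ and write $Q=Q(t)$. For a real rational function $f$, put $f^*(z)=f(1/z)$. If $f$ has no poles on the unit circle, it acts on the space of a model as $f(U^{-1})$, with adjoint $f^*$. We write $\|f\|^2=\int|f|^2$.

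By the Fej\'er--Riesz theorem, there is a real polynomial $E$ of degree $p$, with $E(0)=1$ and no zeros in the closed unit disc, such that
\begin{equation}
\label{eq:factor}
1+tDD^*=tQ\,EE^* .
\end{equation}
The constant is $tQ$ because $\int\log|D|=\int\log|E|=0$. The leading coefficient of $D$ is $\pm1$. Comparing the coefficients of $z^p$ in \eqref{eq:factor} shows that $QE-D$ has degree at most $p-1$. Define
\[
\varphi=1-\frac D{QE},\qquad\psi=\frac1{tQE}.
\]
These functions are analytic on the closed disc. From \eqref{eq:factor} and $\int D/E=1$ we obtain
\begin{equation}
\label{eq:identities}
\varphi+tD\psi=1,\qquad D\varphi^*+E-D=\psi^*,\qquad\|\varphi\|^2+t\|\psi\|^2=\varphi(0)=1-1/Q .
\end{equation}
We also need one elementary fact. For vectors $e\ne0$ and $u$, put $\gamma=m(e+u)$ and $a=\ip\gamma e/\|e\|^2$. Since $m^2(1-\rho^2)=\mu L$,
\begin{equation}
\label{eq:sector}
\|u\|\le\rho\|e\|\quad\Longleftrightarrow\quad\|\gamma\|^2\le\ell(a)\|e\|^2 ,
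\end{equation}
and in that case $\mu\le a\le L$.

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
\emph{Upper bound.} Take a model satisfying (M1)--(M3) with $P=\eps^2>0$, in the normal form of Section~\ref{sec:lower}. Apply \eqref{eq:sector} to $e$ and $\bar u$. Since $\zeta$ is orthogonal to both, $m\ip\iota e=a\eps^2$ and $m^2\|\iota\|^2\le\ell(a)\eps^2+\sigma^2$. So $n=\iota/\|\iota\|$ satisfies
\[
\ip en^2\ge\eps^2/K(\eps).
\]
By (N1), the sequence $(n_k)$ is orthonormal and $x\perp n_j$ for $j\ge0$. Both $n$ and $\varphi^*n$ lie in the closed span of $\{n_j:j\ge0\}$. The first and third identities in \eqref{eq:identities} give
\[
\ip en=\ip\theta n=\ip e{\varphi^*n}+t\ip{D\theta}{\psi^*n}\le\eps\|\varphi\|+tA\|\psi\|\le\sqrt{(\eps^2+tA^2)(1-1/Q)} .
\]
This holds for every $t$. Hence $K(\eps)\Omega(\eps)\ge1$ and $\eps\le\bar\eps$.

\emph{Lower bound.} Let $\kappa\ge8$ and $\lambda=1+2/\kappa$. Suppose $K(\eps')\Omega(\eps')\ge1$, and put $\eps=\eps'/\lambda$. We show that $\Ven\ge\eps^2$. Let $(n_k)$ and $(n'_k)$ be mutually orthogonal orthonormal sequences, and let $U$ shift both. For $0<r<1$ put $D_r(z)=D(rz)$. On the unit circle $|D/D_r|\le2^p$, and $D/D_r\to1$ almost everywhere as $r\to1$.

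The model $\theta=AD_r^{-1}n$, $u=\zeta=0$ has $P=A^2$ and $\|D\theta\|\to A$. Rescaling it by a factor that tends to one shows that $\Ven\ge A^2$. So we may assume $\eps>A$.

\emph{Choice of $t$.} We have $\|\psi\|^2=\int\{tQ(1+t|D|^2)\}^{-1}$. Together with \eqref{eq:identities}, this shows that $\|\psi\|/\|\varphi\|$ is continuous in $t$. It tends to $1$ as $t\to0$, because $tQ\to1$. Since $\|\varphi\|\ge\varphi(0)$, its square is at most $1/(t\varphi(0))$. This tends to $0$ as $t\to\infty$, because $Q\to1$ and $t\log Q\uparrow\int|D|^{-2}=\infty$. Choose $t$ with $\|\psi\|/\|\varphi\|=A/\eps$. Then
\[
J:=\frac{\varphi(0)^2}{\|\varphi\|^2}=\Big(1-\frac1Q\Big)\Big(1+\frac{tA^2}{\eps^2}\Big)
\]
satisfies $1-1/Q\le J\le1$ and $J\ge\Omega(\eps)\ge\Omega(\eps')\ge1/K(\eps')$.

\emph{Choice of $a$.} The function $\ell(a)/a^2$ increases up to $a_H=\mu L/m$ and decreases afterwards. So the maximum in $K(\eps')$ is attained at some $a'\in[\mu,a_H]$. Since $\kappa\ge8$, we have $\lambda\mu\le a_H$ and
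\[
\ell(\lambda\mu)-(\lambda\mu)^2=2\mu^2(1-\lambda/\kappa)\ge(\lambda\mu)^2 .
\]
Put $a=\max\{a',\lambda\mu\}$. Then $\ell(a)/a^2\ge\max\{2,\ell(a')/a'^2\}$ and $a\eps\le a'\eps'$. Therefore
\begin{equation}
\label{eq:choice}
\ell(a)\ge2a^2,\qquad\frac{\ell(a)+\sigma^2/\eps^2}{a^2}\ge K(\eps')\ge\frac1J .
\end{equation}
Set $G=a\eps/\sqrt J$ and $\nu=\max\{0,G^2-\ell(a)\eps^2\}$. By \eqref{eq:choice},
\[
\nu\le\sigma^2,\qquad\nu\le G^2\max\{0,1-2J\}\le G^2(1-J)^2\le G^2/Q^2 .
\]

\emph{The model.} Let $I=\pm z^pE^*/E$, with the sign chosen so that $I(0)=1/Q$. This function is analytic on the closed disc and has modulus one on the circle. With $c=\eps/\|\varphi\|$, define
\[
e=c\varphi^*n,\qquad x=c\,\frac{E-D}{D_r}\,n,\qquad\iota=\frac Gm\,n,\qquad m\zeta=\frac{\nu Q}G\,I^*n+\sqrt{\nu-\frac{\nu^2Q^2}{G^2}}\;n' ,
\]
and put $\theta=e+x$ and $u=\iota-e-\zeta$. Let $M_k$ be the closed span of $\{n_j:j<k\}$. Then $x_k\in M_k$ because $E(0)=D(0)$. Also $e_k\perp M_k$ and $y_k=x_k+\iota_k\in M_{k+1}$. Hence $P\ge\|e\|^2=\eps^2$.

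We check (M2). The vectors $\zeta_k$ are orthogonal because $|I|=1$, and $\zeta_0\perp M_0$. For $j\ge0$,
\[
\ip{I^*n}{e_{-j}}=c\int z^jI\varphi^*=\pm c\int\frac{z^{j+p}(QE-D)^*}{QE}=0 .
\]
The last step holds because $\deg(QE-D)<p$, so the integrand is analytic on the closed disc and vanishes at $0$. Thus $\zeta_0$ is orthogonal to $e_j$ and $\theta_j$ for $j\le0$, and to $u_j$ for $j<0$. Finally $\ip{m\iota}{m\zeta}=\nu=\|m\zeta\|^2$, so $\zeta_0\perp u_0$.

For (M3), the vector $\gamma=m(e+u)=m(\iota-\zeta)$ satisfies $\ip\gamma e=G\eps\sqrt J=a\eps^2$ and $\|\gamma\|^2=G^2-\nu\le\ell(a)\eps^2$. By \eqref{eq:sector}, $\|u\|^2\le\rho^2\eps^2\le\rho^2P$.

For (M1), we have $\|m\zeta\|^2=\nu\le\sigma^2$. The second identity in \eqref{eq:identities} gives $D\theta\to c\psi^*n$ as $r\to1$, and this limit has norm $A$. Rescaling the model by a factor that tends to one gives $\Ven\ge\eps^2$.
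\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Write $s=\sigma/\mu$ and $S_p=\sin(\pi/2p)$. We have $|D(e^{i\omega})|=|2\sin(\omega/2)|^p$ and $\int_{\reals}\log(1+\omega^{-2p})\,d\omega=2\pi/S_p$. Rescaling $\omega$ and using dominated convergence gives $1-1/Q(t)\sim t^{-1/(2p)}/S_p$ as $t\to\infty$. For bounded $t$, the quantity $1-1/Q(t)$ is bounded away from zero. So only large $t$ matter in $\Omega(\eps)$ as $A/\eps\to0$. The minimum of $t^{-1/(2p)}(1+tA^2/\eps^2)$ is at $t=\eps^2/((2p-1)A^2)$, which gives
\[
\Omega(\eps)\sim\frac{2p}{S_p}(2p-1)^{\frac1{2p}-1}\Big(\frac A\eps\Big)^{1/p}.
\]
Put $\eps=C(As^{2p})^{1/(2p+1)}$ for a constant $C>0$. As $h\to0$, both $\eps$ and $A/\eps$ tend to zero, and $K(\eps)\sim s^2/\eps^2$. Hence $K(\eps)\Omega(\eps)\to(C_p/C)^{2+1/p}$. Since $K\Omega$ is nonincreasing, the first claim follows.

By Theorem~\ref{thm:main}, $V_0$ is the value of $\Vex$ for $L=\mu$. Take $u=0$ and orthogonal vectors $\zeta_k$ of norm $s$. Take $\theta$ orthogonal to all of them, with spectral density $\min\{M,\,s^2\max(0,(\omega_0/|\omega|)^{2p}-1)\}$, where
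\[
\omega_0^{2p+1}=\frac{\pi(2p+1)A^2}{2p\,s^2}.
\]
For small $h$ we have $\omega_0\le\pi$. Since $|D(e^{i\omega})|\le|\omega|^p$, we have $\|D\theta\|\le A$. Letting $M\to\infty$ in the Kolmogorov--Szeg\H{o} formula gives $V_0\ge s^2(\exp(2p\omega_0/\pi)-1)\ge2ps^2\omega_0/\pi$. Combining this with $\Ven\le\bar\eps^2$, we obtain
\[
\limsup_{h\to0}\Big(\frac{\Ven}{V_0}\Big)^{2p+1}\le\Big(\frac\pi{2pS_p}\Big)^{2p}\Big(\frac{2p}{2p-1}\Big)^{2p-1}\frac{2p}{2p+1}\le3\Big(\frac\pi2\Big)^{2p}<2^{2p+1}.\qedhere
\]
\end{proof}

\end{document}
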